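\documentclass[final,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,indentfirst}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
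\def\Pc{\mathcal{P}}
\def\Tc{\mathcal{T}}
\def\eps{\varepsilon}

\title{\Large\bf Infinite Horizon Stochastic Impulse Control with Delay,\\
Compact Impulse Sets and Bounded Measurable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discounted impulse control problem with execution delay, in
which impulses from a compact set are added, at a continuous cost, to an
arbitrary measurable process. The filtration only satisfies the usual
conditions, and any fixed number of orders may be pending. The running
reward is bounded and only measurable in the state, and its dependence on
time and chance is measurable for a prescribed $\sigma$-algebra. We prove
that the risk-neutral problem has an optimal strategy for every such reward
if and only if the occupation measures are uniformly countably additive.
Snell envelopes then give an optimal strategy for every locally Lipschitz
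utility. The condition always holds for finite impulse sets, which recovers
the existence theorem of Djehiche, Hamad\`ene, Hdhiri and Zaatra. If the
impulse set is convex or has an interior point, the condition is a
conditional strong Feller property, and it holds exactly when the delay is
at least a critical value in $[0,\infty]$. It holds for every compact
impulse set and every positive delay if the system is a non-degenerate
It\^o process and the reward is deterministic, or is known a fixed positive
time in advance in the filtration of that process. The last result rests on
a maximal form of Krylov's estimate.
\end{abstract}

\noindent{\bf AMS subject classifications:} 93E20; 60G40; 49N25; 60H05.

\noindent{\bf Key words:} Impulse control; Execution delay; Snell envelope;
Measurable reward; Strong Feller property; Krylov estimate.

\section{Introduction}

Impulse control describes a decision maker who acts on a random system at
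isolated times and pays for each action. It is a standard model in inventory
management, finance and energy production. The classical theory is presented
in Bensoussan and Lions \cite{BL}.

In many applications an order takes effect only after a lag $\Delta$. For
Markovian systems this was studied, among others, by Bar-Ilan and Sulem
\cite{BS}, by {\O}ksendal and Sulem \cite{OS}, and by Bruder and Pham
\cite{BP}, who allow several pending orders. Without the Markov property,
the method of Snell envelopes was brought to impulse control by Djehiche
{\it et al.} \cite{DHH}. Hdhiri and Karouf \cite{HK} adapted it to delayed
execution over a finite horizon.

Our starting point is the infinite horizon theorem of Djehiche, Hamad\`ene,
Hdhiri and Zaatra \cite{DHHZ}. It provides an optimal strategy, for a linear
or exponential utility and a bounded progressively measurable reward, when
the filtration is Brownian, one order at most is pending, and the set $U$ of
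impulses is \emph{finite}. Djehiche and Hamad\`ene \cite{DH} treat discrete
time. Hamad\`ene and Hdhiri \cite{HH} let the size be chosen at execution,
again from a finite set. Perninge \cite{Per} allows a compact set $U$ and an
abstract payoff, in a quasi-left-continuous filtration and with positive
intervention costs. His theorem assumes that the conditional values are
regular in the time and size of an impulse, which he verifies for functional
differential equations under Lipschitz-type conditions. For a reward which
is only measurable in the state, as in \cite{DHHZ}, this regularity is the
whole difficulty: once $U$ is infinite, a best impulse size need not exist.

The purpose of this paper is to replace the finiteness of $U$ by a necessary
and sufficient condition. As in \cite{DHHZ}, rewards are bounded, impulses
are additive and chosen when the order is placed, and the delay and the
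discount rate are positive constants. We allow any compact $U$, any
continuous cost, any filtration satisfying the usual conditions and any
fixed number of pending orders. Fix a $\sigma$-algebra $\Cc$ which says how
the reward may depend on $(t,\omega)$. Call the problem \emph{solvable} if
the risk-neutral criterion has a maximizer for every bounded non-negative
$\Cc\otimes\Bc(\R^l)$-measurable reward. We prove the following.
\begin{enumerate}[i)]
\item The problem is solvable if and only if the occupation measures of the
admissible strategies are uniformly countably additive. In that case an
explicit strategy is optimal for each locally Lipschitz utility (Theorem
\ref{main}). The condition is automatic for finite $U$, so that both
existence theorems of \cite{DHHZ} are particular cases.
\item If $U$ is convex or has an interior point, solvability is equivalent
to a conditional strong Feller property of the \emph{uncontrolled} process
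$L$, and it holds exactly when $\Delta\ge\Delta_c$ for a critical delay
$\Delta_c\in[0,\infty]$ (Corollary \ref{critical}). For a L\'evy process in
its own filtration, deterministic rewards and $U$ with an interior point,
$\Delta_c=\inf\{t>0: L_t\text{ has a density}\}$.
\item Let $L$ be an It\^o process whose diffusion matrix is almost
everywhere invertible. Its coefficients may be path-dependent, unbounded and
discontinuous. If the reward is known some time $\eps>0$ in advance in the
filtration for which $L$ is It\^o, in particular if it is deterministic, the
problem is solvable for every compact $U$, every $\Delta>0$ and every
filtration of the controller (Theorem \ref{ito}). For $\eps=0$, which is the
class of rewards of \cite{DHHZ}, it is solvable only for finite $U$
(Corollary \ref{finite}).
\end{enumerate}

The strategy is built one order at a time, following \cite{DHH,DHHZ}, from
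value processes indexed by the past orders, as in \cite{Per}. Regularity in
time comes from postponing all future orders. Continuity in the impulse size
comes from approximating the reward uniformly over all occupation measures.
Strong continuity conditions have long been used as sufficient conditions in
dynamic programming, see Sch\"al \cite{Sch}. For the necessity we use
Simons' inequality \cite{Sim}, in the spirit of James' theorem \cite{Jam}
and of its application to risk measures by Jouini {\it et al.} \cite{JST}.

Point iii) is based on a version of Krylov's estimate \cite{Kry} in which a
supremum over translations stands inside the expectation (Proposition
\ref{maximal}). Estimates of this kind go back to Davie \cite{Dav} for
Brownian motion. See Catellier and Gubinelli \cite{CG} for fractional
Brownian motion, and Dareiotis and Gerencs\'er \cite{DG} for equations with
a regular diffusion coefficient. To our knowledge the estimate is new for
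general It\^o processes. Its proof replaces the equation used in the
It\^o--Tanaka trick of Flandoli {\it et al.} \cite{FGP} by an auxiliary
control problem, to which we apply the reflection coupling of Lindvall and
Rogers \cite{LR}.

Section 2 fixes the notation and states the theorems of Simons and Krylov.
Section 3 describes the control problem, and Section 4 constructs its value
processes. The optimal strategy is obtained in Section 5 for rewards which
can be suitably approximated. Section 6 contains the necessary and
sufficient condition, and Section 7 deals with It\^o processes. An appendix
lists the facts on Snell envelopes and the moment inequalities that we use.

\section{Preliminary results}

We work on a complete probability space $(\Omega,\Fc,\P)$. Every filtration
is right-continuous and contains the null sets of $\Fc$ at time $0$. The
information of the controller is a filtration $\F=(\Fc_t)_{t\ge0}$, with
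$\Fc_\infty=\bigvee_t\Fc_t$. Stopping times take values in $[0,\infty]$, and
$\inf\emptyset=\infty$. We write $\Tc_\nu$ for the set of $\F$-stopping
times $\tau\ge\nu$, and $L^0(\Fc_\tau;\Gamma)$ for the set of
$\Fc_\tau$-measurable random variables with values in $\Gamma\subset\R^l$.
The variable $\omega$ is usually omitted.

We shall use the measurable section theorem (\cite{DM}, Chapter III): the
projection on $\Omega$ of a set $A\in\Fc_u\otimes\Bc(\R^l)$ belongs to
$\Fc_u$, and some $\xi\in L^0(\Fc_u;\R^l)$ satisfies
$(\omega,\xi(\omega))\in A$ for almost every $\omega$ in this projection. It
yields the following standard notion of conditional expectation of a random
field, cf. \cite{DE}.

\begin{Lemma}\label{field}
Let $u\ge0$ and let $Z$ be bounded and $\Fc\otimes\Bc(\R^l)$-measurable.
There is a bounded $\Fc_u\otimes\Bc(\R^l)$-measurable function $\E_uZ$ such
that
\[
(\E_uZ)(\xi)=\E[Z(\xi)|\Fc_u]\quad\text{for all }\xi\in L^0(\Fc_u;\R^l).
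\]
Up to null sets which do not depend on $x\in\R^l$, the function $\E_uZ$ is
unique, and the operation $\E_u$ is linear, preserves order and commutes
with bounded monotone limits.
\end{Lemma}

\begin{proof}
Existence is clear for $Z=\1_{A\times B}$ and follows in general from the
monotone class theorem. Suppose that two $\Fc_u\otimes\Bc(\R^l)$-measurable
functions satisfy $Z_1(\xi)\le Z_2(\xi)$ a.s. for each
$\xi\in L^0(\Fc_u;\R^l)$. By the section theorem, the projection of
$\{Z_1>Z_2\}$ is then a null set. The other assertions follow.
\end{proof}

\begin{Theorem}[Simons \cite{Sim}]\label{simons}
Let $(F_k)_{k\ge1}$ be a uniformly bounded sequence of real functions on a
set $S$. Assume that $\sum_k\lambda_kF_k$ attains its supremum on $S$
whenever $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Then
\[
\inf\Big\{\sup_SF:\ F\in\mathrm{conv}\{F_k,\,k\ge1\}\Big\}
\le\sup_S\,\limsup_{k\to\infty}F_k .
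\]
\end{Theorem}

\begin{Definition}\label{defito}
An $\R^d$-valued process $X$ is an \emph{It\^o process} for a filtration
$\G=(\Gc_t)_{t\ge0}$ if
\[
X_t=X_0+\int_0^tb_s\,ds+M_t,\qquad
\langle M^i,M^j\rangle_t=\int_0^ta^{ij}_s\,ds .
\]
Here $X_0$ is $\Gc_0$-measurable, $M$ is a continuous $\G$-local martingale
with $M_0=0$, the processes $b$ and $a$ are $\G$-progressive, and
$\int_0^t(|b_s|+\tr a_s)\,ds<\infty$ a.s. for all $t$. We call $X$
\emph{non-degenerate} if $\det a>0$, $ds\otimes d\P$-a.e.
\end{Definition}

Let $\|f\|_{d+1}$ denote the $L^{d+1}$ norm in the variables $(s,y)$, for
Lebesgue measure.

\begin{Theorem}[Krylov \cite{Kry}, Lemma 4.1]\label{krylov}
Let $X$ be an It\^o process in $\R^d$, $d\ge2$, such that
$\int_0^T(|b_s|+\tr a_s)\,ds\le N$ a.s. Then, for every Borel function
$f\ge0$,
\[
\E\Big[\int_0^T(\det a_s)^{1/(d+1)}f(s,X_s)\,ds\Big]\le C(d,N)\,\|f\|_{d+1}.
\]
\end{Theorem}

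\section{Formulation of the delayed impulse problem}

The following assumption is in force in the rest of the paper.

\begin{Assumption}\label{assumpt}
i) The discount rate $r$ and the delay $\Delta$ belong to $(0,\infty)$. The
maximal number $m$ of pending orders is a positive integer.

ii) The uncontrolled process $L$ is $\R^l$-valued and
$\Bc(\R_+)\otimes\Fc$-measurable.

iii) The impulse set $U\subset\R^l$ is non-empty and compact, and the cost
$\psi:U\to\R$ is continuous.

iv) The utility $\Phi:\R\to\R$ is locally Lipschitz.
\end{Assumption}

A \emph{reward} is a $\Bc(\R_+)\otimes\Fc\otimes\Bc(\R^l)$-measurable
function $h$ such that $0\le h\le\gamma$ for some constant $\gamma$, which
may depend on $h$. Neither $L$ nor $h$ has to be adapted to $\F$.

An \emph{admissible strategy} is a sequence of orders
$\delta=(\tau_n,\xi_n)_{n\ge1}$ with
\[
\tau_n\in\Tc_0,\qquad \xi_n\in L^0(\Fc_{\tau_n};U),\qquad
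\tau_{n+1}\ge\tau_n,\qquad\tau_{n+m}\ge\tau_n+\Delta .
\]
An order with $\tau_n=\infty$ is never placed. Let $\Ac$ be the set of
admissible strategies. The controlled process is
\[
L^\delta_s=L_s+I^\delta_{s-\Delta},\qquad\text{where }
I^\delta_t=\sum_{n\ge1}\xi_n\1_{[\tau_n\le t]} .
\]
The problem is to maximize $J(\delta):=\E[\Phi(R(\delta))]$ over $\Ac$, where
\begin{equation}
R(\delta):=\int_0^\infty e^{-rs}h(s,L^\delta_s)\,ds
-\sum_{n\ge1}e^{-r(\tau_n+\Delta)}\psi(\xi_n).
\end{equation}
The problem is \emph{risk-neutral} if $\Phi(x)=x$. In \cite{DHHZ}, the
filtration $\F$ is Brownian, $L$ and $h$ are progressive, $m=1$, $U$ is
finite, $\psi>0$, and $\Phi(x)$ is $x$ or $e^{\theta x}$.

At most $n(t):=m(1+\lfloor t/\Delta\rfloor)$ orders are placed in $[0,t]$.
Hence $I^\delta_t\in L^0(\Fc_t;\Gamma_t)$, where $\Gamma_t$ is the compact
set formed by $0$ and the sums of at most $n(t)$ elements of $U$.

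The first lemma bounds the effect of postponing orders. We set
$c:=m(\gamma/r+\max_U|\psi|)/(e^{r\Delta}-1)$ and use the convention
$\infty-\infty=0$.

\begin{Lemma}\label{postpone}
Let $n\ge0$, and let $\delta=(\tau_j,\xi_j)$ and $\delta'=(\tau'_j,\xi_j)$
be admissible. Assume that $\tau'_j=\tau_j$ for $j\le n$ and that
$\tau_j\le\tau'_j\le\tau_j+(\tau'_{n+1}-\tau_{n+1})$ for $j>n$. Then
\[
|R(\delta)-R(\delta')|\le c\,(e^{-r\tau_{n+1}}-e^{-r\tau'_{n+1}}).
\]
\end{Lemma}

\begin{proof}
The two controlled processes agree outside
$\bigcup_{j>n}[\tau_j+\Delta,\tau'_j+\Delta)$. Therefore
\[
|R(\delta)-R(\delta')|\le\Big(\frac\gamma r+\max_U|\psi|\Big)e^{-r\Delta}
\sum_{j>n}(e^{-r\tau_j}-e^{-r\tau'_j}).
\]
The $j$-th term of the sum is at most
$e^{-r\tau_j}(1-e^{-r(\tau'_{n+1}-\tau_{n+1})})$, and admissibility gives
$\sum_{j>n}e^{-r\tau_j}\le me^{-r\tau_{n+1}}/(1-e^{-r\Delta})$.
\end{proof}

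Take $\tau'_j=\infty$ for $j>n$. For $n=0$ we get
$|R(\delta)|\le\gamma/r+c$. Let $\ell$ be a Lipschitz constant of $\Phi$ on
$[-\gamma/r-c,\gamma/r+c]$, and let $\kappa:=\ell c$. For general $n$, since
$\tau_{n+1}\ge\lfloor n/m\rfloor\Delta$, we get
\begin{equation}\label{tail}
|J(\delta)-J(\delta')|\le2\kappa e^{-r\Delta\lfloor n/m\rfloor}
\quad\text{if $\delta$ and $\delta'$ have the same first $n$ orders.}
\end{equation}

The \emph{occupation measure} of $\delta$ is the measure on
$\R_+\times\Omega\times\R^l$, of total mass $1/r$, given by
\[
\mu_\delta(A):=\E\Big[\int_0^\infty e^{-rs}\1_A(s,\omega,L^\delta_s)\,ds\Big].
\]
For a bounded measurable function $f$ on this space we set
$\|f\|_*:=\sup_{\delta\in\Ac}\int|f|\,d\mu_\delta$.

\begin{Definition}
A bounded measurable function $f(s,\omega,x)$ is called \emph{Lipschitz} if
it is Lipschitz in $x$, with a constant independent of $(s,\omega)$. It is
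called \emph{approximable} if $\|f-f_k\|_*\to0$ for some sequence of bounded
Lipschitz functions $f_k$.
\end{Definition}

The approximable functions form a vector space, which is closed for
$\|\cdot\|_*$ in the space of bounded measurable functions. By truncation,
the approximations of an approximable reward can be chosen with values in
$[0,\gamma]$.

\begin{Lemma}\label{easy}
i) Let $(f_k)$ be a uniformly bounded sequence of measurable functions. If
$f_k(s,\omega,\cdot)\to0$ locally uniformly for $ds\otimes d\P$-a.e.
$(s,\omega)$, then $\|f_k\|_*\to0$.

ii) A reward $h$ is approximable if it is continuous in $x$, or if $U$ is
finite.
\end{Lemma}

\begin{proof}
i) Choose $\delta_k$ with $\int|f_k|\,d\mu_{\delta_k}\ge\|f_k\|_*-1/k$. The
points $L^{\delta_k}_s$ stay in the compact set $L_s+\Gamma_s$, so dominated
convergence applies.

ii) If $h$ is continuous in $x$, the Lipschitz functions
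$\inf_{y\in\mathbb Q^l}\{h(s,y)+k|x-y|\}$ increase to $h$. The convergence
is locally uniform by Dini's theorem, and we use i). If $U$ is finite, so is
$\Gamma_k$. For a large enough constant $c_k$, the Lipschitz function
\[
h_k(s,x):=\gamma\wedge\min_{z\in\Gamma_k}\{h(s,L_s+z)+c_k|x-L_s-z|\}
\]
equals $h(s,x)$ for $x\in L_s+\Gamma_k$. Thus
$\|h-h_k\|_*\le\gamma e^{-rk}/r$.
\end{proof}

\section{Construction of the value processes}

A \emph{history} $p=(\tau_j,\xi_j)_{1\le j\le n}$ consists of the first
$n\ge0$ orders of an admissible strategy. Let $\Ac(p)$ be the set of
admissible strategies which begin with $p$, and let
$v(p):=\sup_{\delta\in\Ac(p)}J(\delta)$. The earliest possible time for the
next order is
\[
\rho_p:=\begin{cases}0&\text{if }n=0,\\ \tau_n&\text{if }1\le n<m,\\
\tau_n\vee(\tau_{n+1-m}+\Delta)&\text{if }n\ge m.\end{cases}
\]
In this section $p$ is fixed. For $\tau\in\Tc_0$ and
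$\xi\in L^0(\Fc_\tau;U)$, let $p\circ(\tau,\xi)$ be the history obtained by
appending the order $(\tau\vee\rho_p,\xi)$ to $p$, and put
\begin{equation}
V(\tau,\xi):=\esssup_{\delta\in\Ac(p\circ(\tau,\xi))}
\E[\Phi(R(\delta))|\Fc_\tau].
\end{equation}

If $\delta,\delta'\in\Ac(p\circ(\tau,\xi))$ and $B\in\Fc_\tau$, the strategy
equal to $\delta$ on $B$ and to $\delta'$ off $B$ is again in
$\Ac(p\circ(\tau,\xi))$, because the orders in which they differ are placed
no earlier than $\tau$. Let $F(\delta)$ be uniformly bounded random
variables such that $F(\delta)(\omega)$ depends only on $\omega$ and
$\delta(\omega)$. The family $\E[F(\delta)|\Fc_\tau]$,
$\delta\in\Ac(p\circ(\tau,\xi))$, is then directed upwards. Consequently,
for any stopping time $\sigma\le\tau$,
\begin{equation}\label{directed}
\E\Big[\esssup_\delta\E[F(\delta)|\Fc_\tau]\,\Big|\,\Fc_\sigma\Big]
=\esssup_\delta\E[F(\delta)|\Fc_\sigma],
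\end{equation}
and the same holds with $\E$ in place of $\E[\,\cdot\,|\Fc_\sigma]$. In
particular,
\begin{equation}\label{mean}
\E[V(\tau,\xi)]=v(p\circ(\tau,\xi)).
\end{equation}

\begin{Proposition}\label{time}
For any reward $h$, any stopping times $\sigma\le\tau$ and any
$\xi\in L^0(\Fc_\sigma;U)$,
\begin{equation}\label{lip}
\big|V(\sigma,\xi)-\E[V(\tau,\xi)|\Fc_\sigma]\big|
\le\kappa\,\E[e^{-r\sigma}-e^{-r\tau}|\Fc_\sigma].
\end{equation}
\end{Proposition}

\begin{proof}
Put $\hat\sigma=\sigma\vee\rho_p$ and $\hat\tau=\tau\vee\rho_p$, and note
that $e^{-r\hat\sigma}-e^{-r\hat\tau}\le e^{-r\sigma}-e^{-r\tau}$.

Let $\delta=(\tau_j,\xi_j)\in\Ac(p\circ(\sigma,\xi))$. Define $\delta'$ by
keeping all the sizes and replacing $\tau_j$ by
$\tau'_j=\tau_j+(\hat\tau-\hat\sigma)$ for $j>n$. Each $\tau'_j$ is a
stopping time, since it is $\Fc_{\tau_j\vee\hat\tau}$-measurable and not
smaller than $\tau_j\vee\hat\tau$. No gap between two orders has decreased.
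Hence $\delta'\in\Ac(p\circ(\tau,\xi))$, and Lemma \ref{postpone} gives
\[
\E[\Phi(R(\delta))|\Fc_\sigma]\le
\E[V(\tau,\xi)+\kappa(e^{-r\sigma}-e^{-r\tau})|\Fc_\sigma].
\]
The essential supremum over $\delta$ yields one half of \eqref{lip}.

Conversely, let $\delta'\in\Ac(p\circ(\tau,\xi))$. Move its $(n+1)$-th order
from $\hat\tau$ to $\hat\sigma$ and leave the other orders unchanged. As
$\xi$ is $\Fc_\sigma$-measurable, the new strategy belongs to
$\Ac(p\circ(\sigma,\xi))$. By Lemma \ref{postpone},
\[
\E[\Phi(R(\delta'))|\Fc_\sigma]\le
V(\sigma,\xi)+\kappa\,\E[e^{-r\sigma}-e^{-r\tau}|\Fc_\sigma].
\]
The other half of \eqref{lip} now follows from \eqref{directed}.
\end{proof}

Let $C(U)$ be the space of continuous functions on $U$, with the uniform
norm.

\begin{Proposition}\label{aggregate}
Let the reward $h$ be approximable. There is a bounded adapted c\`adl\`ag
process $(g^p_t)_{t\in[0,\infty]}$ with values in $C(U)$ such that
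\begin{equation}\label{agg}
V(\tau,\xi)=g^p_\tau(\xi)\quad\text{a.s., for all $\tau\in\Tc_0$ and
$\xi\in L^0(\Fc_\tau;U)$.}
\end{equation}
\end{Proposition}

\begin{proof}
Let $U_0$ be a countable dense subset of $U$.

\medskip\noindent\underline{Step 1}: A constant size $\beta\in U_0$.

By \eqref{lip}, $V(t,\beta)+\kappa e^{-rt}$ is a bounded supermartingale
with continuous expectation. Thus $V(\cdot,\beta)$ has a modification
$g(\beta)$ which is c\`adl\`ag on $[0,\infty]$.

Let $\tau\in\Tc_0$ and $t\in[0,\infty]$. Apply \eqref{lip} to the pairs
$(\tau\wedge t,\tau)$ and $(\tau\wedge t,t)$. On the set
$\{\tau=t\}\in\Fc_{\tau\wedge t}$ the right-hand sides vanish, and the
$\sigma$-algebras $\Fc_{\tau\wedge t}$, $\Fc_\tau$, $\Fc_t$ have the same
trace. So $V(\tau,\beta)=V(t,\beta)$ on this set, and
$V(\tau,\beta)=g_\tau(\beta)$ whenever $\tau$ takes countably many values.
For general $\tau$, take dyadic stopping times $\sigma_k\downarrow\tau$. By
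\eqref{lip} and right-continuity,
$V(\tau,\beta)=\lim_k\E[g_{\sigma_k}(\beta)|\Fc_\tau]=g_\tau(\beta)$.

\medskip\noindent\underline{Step 2}: A Lipschitz reward.

Changing the size of one order from $\xi$ to $\xi'$ moves the controlled
process by at most $|\xi-\xi'|$ and modifies one cost term. Since $\psi$ is
uniformly continuous, there is a deterministic non-decreasing function
$\varpi$, with $\varpi(0+)=0$, such that
\begin{equation}\label{modulus}
|V(\tau,\xi)-V(\tau,\xi')|\le\varpi(|\xi-\xi'|),\qquad
\xi,\xi'\in L^0(\Fc_\tau;U).
\end{equation}
Outside one null set, we therefore have
$|g_t(\beta)-g_t(\beta')|\le\varpi(|\beta-\beta'|)$ for all $t\in[0,\infty]$
and $\beta,\beta'\in U_0$. Each $g_t$ extends to an element of $C(U)$, and
by equicontinuity $t\mapsto g_t$ is c\`adl\`ag for the uniform norm. By Step
1 and \eqref{modulus}, almost surely
$|V(\tau,\xi)-g_\tau(\beta)|\le\varpi(|\xi-\beta|)$ for all $\beta\in U_0$.
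Letting $\beta\to\xi(\omega)$ gives \eqref{agg}.

\medskip\noindent\underline{Step 3}: An approximable reward.

Let $h_k$ be Lipschitz rewards with values in $[0,\gamma]$ and
$\|h-h_k\|_*\to0$. Denote by $V^k$ and $g^k$ the associated objects. We have
\[
|V^k(\tau,\xi)-V(\tau,\xi)|\le\ell\esssup_{\delta\in\Ac(p\circ(\tau,\xi))}
\E\Big[\int_0^\infty e^{-rs}|h_k-h|(s,L^\delta_s)\,ds\,\Big|\,\Fc_\tau\Big].
\]
By \eqref{directed}, it follows that, for all $\tau$ and $\xi$,
\begin{equation}\label{L1}
\E|g^k_\tau(\xi)-V(\tau,\xi)|\le\ell\,\|h_k-h\|_* .
\end{equation}
Fix $j,k$ and $\eta>0$. Put $D_t=\max_U|g^k_t-g^j_t|$ and
$\tau=\inf\{t:D_t>\eta\}$. By right-continuity, $D_\tau\ge\eta$ on
$\{\sup_{t\le\infty}D_t>\eta\}$. Let $\xi$ be the first element of $U_0$, in
a fixed enumeration, at which $|g^k_\tau-g^j_\tau|\ge D_\tau/2$. It is
$\Fc_\tau$-measurable, so \eqref{L1} yields
\[
\frac\eta2\,\P\Big(\sup_{t\le\infty}D_t>\eta\Big)
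\le\ell\,(\|h_k-h\|_*+\|h_j-h\|_*).
\]
Hence a subsequence of $(g^k)$ converges a.s., uniformly on
$[0,\infty]\times U$. The limit $g^p$ is bounded, adapted and c\`adl\`ag
with values in $C(U)$. It satisfies \eqref{agg} by \eqref{L1}.
\end{proof}

For an approximable reward we can now define the obstacle
\[
O^p_t:=\max_{\beta\in U}g^p_t(\beta),\qquad t\in[0,\infty],
\]
which is bounded, adapted and c\`adl\`ag. Let $Y^p$ be its Snell envelope
(Appendix, Part (I)).

\begin{Proposition}\label{snell}
Let the reward $h$ be approximable.
\begin{enumerate}[i)]
\item For $\nu\in\Tc_0$, the stopping time
$\tau=\inf\{t\ge\nu:Y^p_t=O^p_t\}$ satisfies
$Y^p_\nu=\E[O^p_\tau|\Fc_\nu]$.
\item In the Doob--Meyer decomposition $Y^p=M^p-K^p$, we have
$0\le dK^p_t\le\kappa re^{-rt}dt$. In particular, $Y^p$ is continuous if
$\F$ is a Brownian filtration.
\end{enumerate}
\end{Proposition}

\begin{proof}
Use \eqref{lip} and \eqref{agg} with $\xi=\beta$, and take the supremum over
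$\beta\in U_0$. This gives
\begin{equation}\label{sub}
O^p_\sigma\le\E[O^p_\tau+\kappa(e^{-r\sigma}-e^{-r\tau})|\Fc_\sigma]
\quad\text{for all stopping times }\sigma\le\tau .
\end{equation}
Thus $\limsup_k\E[O^p_{\sigma_k}]\le\E[O^p_\tau]$ whenever
$\sigma_k\uparrow\tau$, and i) follows from Part (I) of the Appendix.

Next, let $s\le t$ and $\tau\in\Tc_s$. Applying \eqref{sub} to the pair
$(\tau,\tau\vee t)$, we get
\[
\E[O^p_\tau|\Fc_s]\le\E[Y^p_t|\Fc_s]+\kappa(e^{-rs}-e^{-rt}).
\]
So $Y^p_t-\kappa e^{-rt}$ is a submartingale. By uniqueness of the
Doob--Meyer decomposition, $\kappa(1-e^{-rt})-K^p_t$ is non-decreasing.
\end{proof}

Point ii) is a quantitative form of the continuity property which is the
main step in \cite{DHHZ}. Bounds of this type are classical for reflected
backward equations with a semimartingale obstacle \cite{EKPPQ}.

\section{Delayed impulse control with an approximable reward}

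The processes of the previous section determine an optimal strategy.

\begin{Theorem}\label{exist}
Let Assumption \ref{assumpt} hold and let the reward $h$ be approximable.
Start from the empty history $p_0$. For $n\ge0$, define
\[
\tau^*_{n+1}:=\inf\{t\ge\rho_{p_n}:Y^{p_n}_t=O^{p_n}_t\},
\]
let $\xi^*_{n+1}$ be the lexicographically smallest maximizer of
$g^{p_n}_{\tau^*_{n+1}}$ on $U$, and put
$p_{n+1}:=p_n\circ(\tau^*_{n+1},\xi^*_{n+1})$. Then
$\delta^*=(\tau^*_n,\xi^*_n)_{n\ge1}$ is admissible and
\[
J(\delta^*)=\sup_{\delta\in\Ac}J(\delta)=\E[Y^{p_0}_0].
\]
\end{Theorem}

\begin{proof}
The lexicographically smallest maximizer is a Borel map from $C(U)$ to $U$.
Hence $\xi^*_{n+1}$ is $\Fc_{\tau^*_{n+1}}$-measurable, every $p_n$ is a
history, and $\delta^*\in\Ac$.

Fix $n$ and write $p=p_n$. Each element of $\Ac(p)$ belongs to
$\Ac(p\circ(\tau,\xi))$ for some $\tau\in\Tc_{\rho_p}$ and
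$\xi\in L^0(\Fc_\tau;U)$. By \eqref{mean}, \eqref{agg} and Proposition
\ref{snell},
\[
v(p)=\sup_{\tau,\xi}\E[g^p_\tau(\xi)]\le\E[Y^p_{\rho_p}]
=\E[O^p_{\tau^*_{n+1}}]=\E[g^p_{\tau^*_{n+1}}(\xi^*_{n+1})]
=v(p_{n+1})\le v(p).
\]
Therefore $v(p_n)=v(p_0)=\E[Y^{p_0}_0]$ for all $n$. Since
$\delta^*\in\Ac(p_n)$, inequality \eqref{tail} gives
$J(\delta^*)\ge v(p_0)-2\kappa e^{-r\Delta\lfloor n/m\rfloor}$. We conclude
by letting $n\to\infty$.
\end{proof}

\begin{Remark}
By Lemma \ref{easy}, the theorem applies to every reward when $U$ is finite.
It thus gives the risk-neutral and the risk-sensitive existence theorems of
\cite{DHHZ} in any filtration, with any number $m$ of pending orders and
without a fixed cost. It also applies to every compact $U$ when $h$ is
continuous in $x$, a case close to the results of \cite{Per}.
\end{Remark}

\section{Impulse control problem with general measurable rewards}

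Let $\Cc\subset\Bc(\R_+)\otimes\Fc$ be a $\sigma$-algebra which contains the
sets $B\times\Omega$, $B\in\Bc(\R_+)$. Let $\Hc(\Cc)$ be the set of
$\Cc\otimes\Bc(\R^l)$-measurable rewards. The smallest choice of $\Cc$ gives
the deterministic Borel rewards, and the progressive $\sigma$-algebra gives
those of \cite{DHHZ}. We now determine when an optimal strategy exists for
all $h\in\Hc(\Cc)$.

For $u\ge0$ and a bounded $\Cc\otimes\Bc(\R^l)$-measurable function $f$, we
use Lemma \ref{field} to define
\[
P_uf:=\E_uZ,\qquad\text{where }
Z(x)=\int_{u+\Delta}^\infty e^{-rs}f(s,L_s+x)\,ds .
\]

\begin{Definition}
Let $\Gamma\subset\R^l$ be non-empty and compact. The \emph{conditional
strong Feller property} $\mathrm{SF}(\Gamma)$ holds if, for all such $u$ and
$f$, the restriction of $P_uf$ to $\Gamma$ is almost surely continuous. The
exceptional null set may depend on $u$ and $f$.
\end{Definition}

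For $A\in\Cc\otimes\Bc(\R^l)$, put
\begin{equation}\label{cap}
c^\Gamma_u(A):=\sup_{\xi\in L^0(\Fc_u;\Gamma)}
\E\Big[\int_{u+\Delta}^\infty e^{-rs}\1_A(s,L_s+\xi)\,ds\Big]
=\E\Big[\sup_{x\in\Gamma}P_u\1_A(x)\Big].
\end{equation}
The second equality follows from the section theorem. From now on,
$A_k\downarrow\emptyset$ denotes a decreasing sequence in
$\Cc\otimes\Bc(\R^l)$ with empty intersection. We call \emph{elementary} the
functions $\1_B(s,\omega)\varphi(x)$ with $B\in\Cc$ and $\varphi$ bounded
and Lipschitz. They are stable under products and generate
$\Cc\otimes\Bc(\R^l)$.

\begin{Lemma}\label{feller}
Property $\mathrm{SF}(\Gamma)$ holds if and only if $c^\Gamma_u(A_k)\to0$
for all $u\ge0$ and all $A_k\downarrow\emptyset$. If it holds for $\Gamma$,
it holds for every non-empty compact set covered by finitely many translates
of $\Gamma$.
\end{Lemma}

\begin{proof}
Assume $\mathrm{SF}(\Gamma)$. Almost surely, the functions $P_u\1_{A_k}$ are
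continuous on $\Gamma$ and decrease to $0$ at every point. Dini's theorem
and dominated convergence give $c^\Gamma_u(A_k)\to0$.

For the converse, fix $u$ and consider the vector space of those $f$ for
which $P_uf$ is a.s. continuous on $\Gamma$. If $f$ is elementary, then $Z$
is Lipschitz with a deterministic constant. The family $\E[Z(x)|\Fc_u]$,
$x\in\mathbb Q^l$, then extends to a Lipschitz function of $x$. This
function is $P_uf$, as one sees by approximating $\xi$ in Lemma \ref{field}
by $\mathbb Q^l$-valued variables. So the space contains the elementary
functions. Now let $f_k$ belong to the space, with $0\le f_k\uparrow f$ and
$f$ bounded. For $\eta>0$, the sets $A_k=\{f-f_k>\eta\}$ decrease to
$\emptyset$, and
\[
\E\Big[\sup_\Gamma\,(P_uf-P_uf_k)\Big]
\le\frac\eta r+\|f\|_\infty\,c^\Gamma_u(A_k).
\]
Hence $P_uf_k\uparrow P_uf$ uniformly on $\Gamma$, a.s., and $f$ belongs to
the space. The monotone class theorem gives $\mathrm{SF}(\Gamma)$.

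Finally, if $\Gamma'\subset\bigcup_i(\Gamma+z_i)$ for finitely many $z_i$,
then $c^{\Gamma'}_u(A)\le\sum_ic^\Gamma_u(A-z_i)$, where $A-z$ is the
translate of $A$ in the space variable. This proves the last assertion.
\end{proof}

The next lemma passes from one impulse at a deterministic time to arbitrary
strategies.

\begin{Lemma}\label{grid}
If $\mathrm{SF}(\Gamma_T)$ holds for every $T>0$, then
$\sup_{\delta\in\Ac}\mu_\delta(A_k)\to0$ whenever $A_k\downarrow\emptyset$.
\end{Lemma}

\begin{proof}
Fix $T>0$ and an integer $N\ge1$, and put $u_i=iT/N$. Let $\delta\in\Ac$.
For $s\in[u_i+\Delta,u_{i+1}+\Delta)$ we have
$L^\delta_s=L_s+I^\delta_{u_i}$, unless an order is placed in
$(u_i,u_{i+1})$. For each $\omega$, this happens for at most $n(T)$ indices
$i<N$. Moreover $I^\delta_{u_i}\in L^0(\Fc_{u_i};\Gamma_T)$, and
$L^\delta=L$ on $[0,\Delta)$. Denoting by $\mu_0$ the occupation measure of
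the strategy which never intervenes, we obtain
\[
\sup_{\delta\in\Ac}\mu_\delta(A_k)\le\mu_0(A_k)
+\sum_{i=0}^{N-1}c^{\Gamma_T}_{u_i}(A_k)+\frac{n(T)T}N+\frac{e^{-rT}}r .
\]
Let $k\to\infty$, then $N\to\infty$, and then $T\to\infty$.
\end{proof}

We shall refer to the following geometric condition:
\begin{equation}\label{cover}
U+U\text{ is covered by finitely many translates of }U.
\end{equation}
It is clear for finite $U$. By compactness of $U+U$, it holds if $U$ has an
interior point. It also holds if $U$ is convex, by the same argument applied
to the relative interior. Here is the main result of the paper.

\begin{Theorem}\label{main}
Under Assumption \ref{assumpt}, the following statements are equivalent.
\begin{enumerate}[(a)]
\item For every $h\in\Hc(\Cc)$, the risk-neutral problem has an optimal
strategy.
\item The occupation measures are uniformly countably additive on
$\Cc\otimes\Bc(\R^l)$, that is,
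\[
\sup_{\delta\in\Ac}\mu_\delta(A_k)\to0\quad\text{whenever }
A_k\downarrow\emptyset .
\]
\item Every $h\in\Hc(\Cc)$ is approximable, and the strategy $\delta^*$ of
Theorem \ref{exist} is optimal for every such $h$ and every locally
Lipschitz utility $\Phi$.
\end{enumerate}
These statements imply $\mathrm{SF}(U)$. If $U$ satisfies \eqref{cover},
they are equivalent to $\mathrm{SF}(U)$.
\end{Theorem}

\begin{proof}
\underline{Step 1}: (a) implies (b).

Let $A_k\downarrow\emptyset$ and
$\alpha:=\lim_k\sup_\delta\mu_\delta(A_k)$. Put
$\Psi(\delta)=\E[\sum_ne^{-r(\tau_n+\Delta)}\psi(\xi_n)]$, so that
$|\Psi|\le c_0:=m\max_U|\psi|/(e^{r\Delta}-1)$. For $\gamma>0$, consider the
uniformly bounded functions
\[
F_k(\delta):=\gamma\,\mu_\delta(A_k)-\Psi(\delta),\qquad\delta\in\Ac .
\]
If $\lambda_k\ge0$ and $\sum_k\lambda_k=1$, then $\sum_k\lambda_kF_k$ is the
risk-neutral criterion for the reward
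$h=\gamma\sum_k\lambda_k\1_{A_k}\in\Hc(\Cc)$. By (a) it attains its
supremum, so Theorem \ref{simons} applies.

As the sets $A_k$ decrease, a convex combination of $F_1,\dots,F_k$
dominates $F_k$. Its supremum is therefore at least $\gamma\alpha-c_0$. On
the other hand, $\lim_kF_k(\delta)=-\Psi(\delta)\le c_0$ for each $\delta$,
because $\mu_\delta$ is a finite measure. Theorem \ref{simons} gives
$\gamma\alpha\le2c_0$. Since $\gamma$ is arbitrary, $\alpha=0$.

\medskip\noindent\underline{Step 2}: (b) implies (c), and (c) implies (a).

The approximable $\Cc\otimes\Bc(\R^l)$-measurable functions form a vector
space which contains the elementary functions. Let $f_k$ belong to it, with
$0\le f_k\uparrow f$ and $f$ bounded. For $\eta>0$,
\[
\|f-f_k\|_*\le\frac\eta r+\|f\|_\infty
\sup_{\delta\in\Ac}\mu_\delta(\{f-f_k>\eta\}).
\]
By (b), $\|f-f_k\|_*\to0$, so $f$ is approximable. By the monotone class
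theorem, every $h\in\Hc(\Cc)$ is approximable, and Theorem \ref{exist} gives
(c). Taking $\Phi(x)=x$ in (c) gives (a).

\medskip\noindent\underline{Step 3}: The strong Feller property.

A single order $(u,\xi)$ with $\xi\in L^0(\Fc_u;U)$ forms an admissible
strategy. Hence $c^U_u(A)\le\sup_\delta\mu_\delta(A)$, and (b) implies
$\mathrm{SF}(U)$ by Lemma \ref{feller}. Conversely, under \eqref{cover}, an
induction on the number of summands shows that each $\Gamma_T$ is covered by
finitely many translates of $U$. So $\mathrm{SF}(U)$ implies
$\mathrm{SF}(\Gamma_T)$ by Lemma \ref{feller}, and (b) follows from Lemma
\ref{grid}.
\end{proof}

We say that the problem is \emph{solvable on} $\Hc(\Cc)$ if (a)--(c) hold.
The first consequence explains the role of finiteness in \cite{DHHZ}, where
$L$ is progressive and all progressive rewards are allowed.

\begin{Corollary}\label{finite}
Suppose that $L$ is $\Cc$-measurable. Then the problem is solvable on
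$\Hc(\Cc)$ if and only if $U$ is finite.
\end{Corollary}

\begin{proof}
Sufficiency follows from Lemma \ref{easy} and Theorem \ref{exist}. For
$\beta\in U$, the function $f(s,x)=\1_{[x=L_s+\beta]}$ belongs to
$\Hc(\Cc)$, and $P_0f(x)=r^{-1}e^{-r\Delta}\1_{[x=\beta]}$. Thus
$\mathrm{SF}(U)$ forces every point of the compact set $U$ to be isolated.
\end{proof}

\begin{Corollary}\label{critical}
Fix $\F$, $L$, $\Cc$ and a set $U$ satisfying \eqref{cover}. There is
$\Delta_c\in[0,\infty]$, independent of $r$, $m$ and $\psi$, such that the
problem with delay $\Delta\in(0,\infty)$ is solvable on $\Hc(\Cc)$ if and
only if $\Delta\ge\Delta_c$.
\end{Corollary}

\begin{proof}
Solvability is equivalent to $\mathrm{SF}(U)$, which involves neither $m$
nor $\psi$. Since $|P_u(f\1_{[s>T]})|\le\|f\|_\infty e^{-rT}/r$, it is
enough to test $\mathrm{SF}(U)$ on functions which vanish for $s>T$, for
some $T$. For these the discount factor can be absorbed in $f$, so the
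property does not depend on $r$.

Write $P^\Delta_u$ to display the delay. For $\Delta'>\Delta$,
\[
P^{\Delta'}_uf=P^\Delta_u(f\1_{[s\ge u+\Delta']})\qquad\text{and}\qquad
|P^{\Delta'}_uf-P^\Delta_uf|\le(\Delta'-\Delta)\|f\|_\infty .
\]
By the identity, the property passes from $\Delta$ to every larger delay. By
the inequality, it holds for $\Delta$ if it holds for $\Delta+1/k$ for all
$k\ge1$.
\end{proof}

The critical delay can often be computed by the next proposition. Densities
are taken with respect to Lebesgue measure.

\begin{Proposition}\label{density}
Let $\Hc(\Cc)$ be the class of deterministic rewards.
\begin{enumerate}[i)]
\item Suppose that, for every $u\ge0$ and almost every $s>u+\Delta$, the
conditional law of $L_s$ given $\Fc_u$ a.s. has a density. Then the problem
is solvable on $\Hc(\Cc)$.
\item If $U$ has an interior point and the problem is solvable on
$\Hc(\Cc)$, then $L_s$ has a density for almost every $s>\Delta$.
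\end{enumerate}
\end{Proposition}

\begin{proof}
i) Consider the measure
$A\mapsto\E[\int_{u+\Delta}^\infty e^{-rs}\1_A(s,\omega,L_s)\,ds]$ on
$\Bc(\R_+)\otimes\Fc_u\otimes\Bc(\R^l)$. By Fubini's theorem it is
absolutely continuous with respect to $ds\otimes d\P\otimes dy$. If $q$ is
its density, then
\[
P_uf(x)=\iint f(s,y)\,q(s,\omega,y-x)\,dy\,ds .
\]
This is a.s. continuous in $x$, because translations are continuous in
$L^1$. Lemma \ref{grid} now applies.

ii) Let $A\subset\R_+\times\R^l$ be a Borel set of Lebesgue measure zero,
and put
\[
H(x)=\int_\Delta^\infty e^{-rs}\,\P((s,L_s+x)\in A)\,ds=\E[P_0\1_A(x)].
\]
By Lemma \ref{feller}, $\mathrm{SF}(\Gamma)$ holds for every closed ball
$\Gamma$, so $H$ is continuous. By Fubini's theorem $\int H\,dx=0$, whence
$H(0)=0$. The measure $\P(L_s\in dy)\,ds$ is thus absolutely continuous on
$(\Delta,\infty)\times\R^l$, which proves the claim.
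\end{proof}

\begin{Example}
Take deterministic rewards and a set $U$ with an interior point.

i) Let $L$ be a L\'evy process and $\F$ its augmented filtration. The
conditional law of $L_s$ given $\Fc_u$ is a translate of the law of
$L_{s-u}$. If $L_t$ has a density, so does $L_{t'}$ for all $t'>t$.
Proposition \ref{density} gives
\[
\Delta_c=\inf\{t>0:L_t\text{ has a density}\}.
\]
For instance, $\Delta_c=0$ for Brownian motion and $\Delta_c=\infty$ for a
compound Poisson process.

ii) Let $\F$ be generated by an $l$-dimensional Brownian motion $B$, and let
$L_t=B_{t_0\lfloor t/t_0\rfloor}$ with $t_0>0$. If $\Delta\ge t_0$ and
$s>u+\Delta$, then $t_0\lfloor s/t_0\rfloor>u$, so $L_s$ has a conditional
density given $\Fc_u$. If $\Delta<t_0$, then $L_s=0$ for $s\in(\Delta,t_0)$.
Hence $\Delta_c=t_0$. Every critical value in $(0,\infty)$ therefore occurs
in the setting of \cite{DHHZ}.
\end{Example}

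\section{Impulse control of non-degenerate It\^o processes}

In this section $\G=(\Gc_t)_{t\ge0}$ is a second filtration, for which the
system is an It\^o process. No relation between $\G$ and $\F$ is assumed.
The controller may thus know the future of $L$, and the translation $\xi$ in
\eqref{cap} may depend on the whole path. Theorem \ref{krylov} does not
apply to such translations, so we first strengthen it.

\subsection{A maximal Krylov estimate}

\begin{Proposition}\label{maximal}
Let $T,N,\lambda,\varrho>0$ and $\eta\in(0,1]$. Let $X$ be an It\^o process
for $\G$ in $\R^d$, $d\ge2$, with $\int_0^T(|b_s|+\tr a_s)\,ds\le N$ a.s.,
and put $w_s=\1_{[a_s\ge\lambda\,\mathrm{Id}]}$. Let
$f:[0,T]\times\Omega\times\R^d\to[0,1]$ be
$\Bc([0,T])\otimes\Gc_0\otimes\Bc(\R^d)$-measurable and lower semicontinuous
in its last variable, with $\|f(\cdot,\omega,\cdot)\|_{d+1}\le\eta$ a.s. Then
\begin{equation}\label{maxeq}
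\E\Big[\sup_{|x|\le\varrho}\int_0^Tw_s\,f(s,X_s+x)\,ds\Big]\le C\sqrt\eta,
\end{equation}
where $C$ depends only on $d$, $N$, $\lambda$ and $\varrho$.
\end{Proposition}

\begin{proof}
Let $Q$ range over the $\G$-predictable processes with values in the
orthogonal $d\times d$ matrices. For $0\le t\le s\le T$ and $x\in\R^d$, put
\[
X^{t,Q}_s:=X_t+\int_t^sb_z\,dz+\int_t^sQ_z\,dM_z,\qquad
\Pi^x_t:=\esssup_Q\E\Big[\int_t^Tw_sf(s,X^{t,Q}_s+x)\,ds\,\Big|\,\Gc_t\Big].
\]
The family in the essential supremum is directed upwards, since two choices
of $Q$ can be pasted after time $t$ along a set of $\Gc_t$. Restricting to
those $Q$ which equal $\mathrm{Id}$ on $(t,t']$, we therefore get
\begin{equation}\label{super}
\Pi^x_t\ge\E\Big[\int_t^{t'}w_sf(s,X_s+x)\,ds+\Pi^x_{t'}\,\Big|\,\Gc_t\Big],
\qquad t\le t'\le T.
\end{equation}

\medskip\noindent\underline{Step 1}: $0\le\Pi^x_t\le C_1\eta$, with
$C_1=C_1(d,N,\lambda)$.

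The diffusion matrix $QaQ^\top$ of $X^{t,Q}$ has the same trace and
determinant as $a$, and $\det a_s\ge\lambda^d$ when $w_s=1$. Let
$\varphi=\sum_i\1_{B_i}(\omega)\varphi_i(s,y)$, where $(B_i)$ is a finite
$\Gc_t$-measurable partition of $\Omega$. Apply Theorem \ref{krylov} on
$[t,T]$ under each probability $\P(\cdot\,|B_i)$ with $\P(B_i)>0$. We obtain
\begin{equation}\label{condkry}
\E\Big[\int_t^Tw_s\,|\varphi|(s,X^{t,Q}_s+x)\,ds\Big]
\le C_1\E\big[\|\varphi\|_{d+1}\big].
\end{equation}
The left-hand side is the integral of $|\varphi|$ for a finite measure $\mu$
on $\Bc([t,T])\otimes\Gc_t\otimes\Bc(\R^d)$. Functions of the above form are
dense in $L^{d+1}(\mu+ds\otimes d\P\otimes dy)$, and both sides of
\eqref{condkry} are continuous on this space. Hence \eqref{condkry} holds
for $\varphi=\1_Bf$ with any $B\in\Gc_t$. This proves the claim.

\medskip\noindent\underline{Step 2}: $|\Pi^x_t-\Pi^y_t|\le C_2|x-y|$, with
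$C_2=\sqrt N/\lambda$.

Let $x\ne y$ and $e=(x-y)/|x-y|$. Given $Q$, put
\[
W_s=\int_t^se^\top Q_z\,dM_z,\qquad
\zeta=T\wedge\inf\{s\ge t:|x-y|+2W_s=0\}.
\]
Let $Q'=(\mathrm{Id}-2ee^\top)Q$ on $(t,\zeta]$ and $Q'=Q$ elsewhere. This
process is predictable and orthogonal, and
\[
(X^{t,Q}_s+x)-(X^{t,Q'}_s+y)=(|x-y|+2W_{s\wedge\zeta})\,e .
\]
The right-hand side vanishes for $\zeta<s\le T$. Since $0\le f\le1$ and
$\lambda w_s\,ds\le d\langle W\rangle_s\le\tr a_s\,ds$, it follows that
\[
\int_t^Tw_s\big(f(s,X^{t,Q}_s+x)-f(s,X^{t,Q'}_s+y)\big)\,ds
\le\int_t^\zeta w_s\,ds\le\lambda^{-1}\langle W\rangle_\zeta,
\]
and that $\langle W\rangle_\zeta\le N$. By the Dambis--Dubins--Schwarz
theorem (\cite{RY}, Chapter V), $W=\tilde B_{\langle W\rangle}$ for a
Brownian motion $\tilde B$ independent of $\Gc_t$, possibly on an enlarged
space. Then $\langle W\rangle_\zeta\le N\wedge\vartheta$, where $\vartheta$
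is the first time $\tilde B$ hits $-|x-y|/2$. The reflection principle gives
$\P(\vartheta>z)\le|x-y|/\sqrt{2\pi z}$. Therefore
\[
\E[\langle W\rangle_\zeta|\Gc_t]\le\int_0^N\frac{|x-y|}{\sqrt{2\pi z}}\,dz
\le\sqrt N\,|x-y|.
\]
This gives $\Pi^x_t\le\Pi^y_t+C_2|x-y|$, and we can exchange $x$ and $y$.

\medskip\noindent\underline{Step 3}: Moments of the discrete compensators.

Fix $n\ge1$, put $t_i=iT/n$, and write $\E^i$ for
$\E[\,\cdot\,|\Gc_{t_i}]$. For $0\le i<n$, define
\[
\alpha^x_i:=\Pi^x_{t_i}-\E^i[\Pi^x_{t_{i+1}}],\qquad
S^x:=\sum_{i=0}^{n-1}\alpha^x_i .
\]
By \eqref{super}, $\alpha^x_i\ge0$. Since $\Pi^x_T=0$, Step 1 gives
\begin{equation}\label{potential}
\E^i\Big[\sum_{j\ge i}\alpha^x_j\Big]=\Pi^x_{t_i}\le C_1\eta .
\end{equation}
Fix $x$ and $y$. Put $D_i=\Pi^x_{t_i}-\Pi^y_{t_i}$ and
$\chi_{i+1}=D_{i+1}-\E^i[D_{i+1}]$. By Steps 1 and 2,
$|D_i|\le\theta:=\min(C_1\eta,C_2|x-y|)$. Moreover
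\[
S^x-S^y=D_0+\sum_{i=0}^{n-1}\chi_{i+1},\qquad|\chi_{i+1}|\le2\theta .
\]
As $\E^i[D_{i+1}]=D_i-\alpha^x_i+\alpha^y_i$, the conditional variances
$v_i:=\E^i[\chi_{i+1}^2]$ satisfy
\[
v_i=\E^i[D_{i+1}^2]-(D_i-\alpha^x_i+\alpha^y_i)^2
\le\E^i[D_{i+1}^2-D_i^2]+2\theta(\alpha^x_i+\alpha^y_i).
\]
Summing, and using $D_n=0$ and \eqref{potential}, we get
$\E^i[\sum_{j\ge i}v_j]\le4C_1\theta\eta$ for all $i$. Let $q=d+1$. We apply
points i) and ii) of Part (II) of the Appendix, and note that
$\theta^2\le C_1\theta\eta$. This yields
\[
\E|S^x-S^y|^{2q}\le C_3(\theta\eta)^q\le C_3C_2^q\,\eta^q|x-y|^q,
\]
where $C_3$ depends only on $d$ and $C_1$. Also $\E[S^0]\le C_1\eta$ by
\eqref{potential}. By point iii) of Part (II), for every finite subset
$\Lambda$ of the ball $\{|x|\le\varrho\}$,
\begin{equation}\label{chain}
\E\Big[\max_{x\in\Lambda}S^x\Big]\le C\sqrt\eta,
\end{equation}
where $C=C(d,N,\lambda,\varrho)$ depends neither on $n$ nor on $\Lambda$.

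\medskip\noindent\underline{Step 4}: Conclusion.

Let $H^x_i=\int_{t_i}^{t_{i+1}}w_sf(s,X_s+x)\,ds\in[0,T/n]$. By
\eqref{super}, $\E^i[H^x_i]\le\alpha^x_i$. Hence
\[
\int_0^Tw_sf(s,X_s+x)\,ds\le S^x+\sum_{i=0}^{n-1}(H^x_i-\E^i[H^x_i]).
\]
The terms of the last sum are orthogonal, so its $L^2$ norm is at most
$T/\sqrt n$. With \eqref{chain},
\[
\E\Big[\max_{x\in\Lambda}\int_0^Tw_sf(s,X_s+x)\,ds\Big]
\le C\sqrt\eta+\frac{T\,\mathrm{card}(\Lambda)}{\sqrt n}.
\]
Let $n\to\infty$, and then let $\Lambda$ increase to a countable dense
subset of the ball. By Fatou's lemma the integral is lower semicontinuous in
$x$, so its supremum over this subset equals its supremum over the ball.
This proves \eqref{maxeq}.
\end{proof}

\subsection{Existence of an optimal strategy}

For $\eps\ge0$, let $\Pc_\eps$ be the $\sigma$-algebra of the sets
$A\subset\R_+\times\Omega$ such that
\[
A\cap([0,t+\eps]\times\Omega)\in\Bc([0,t+\eps])\otimes\Gc_t
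\quad\text{for all }t\ge0 .
\]
Thus $\Pc_0$ is the progressive $\sigma$-algebra of $\G$, and a
$\Pc_\eps$-measurable process is known in $\G$ a time $\eps$ in advance. We
also let the reward depend, without any lag, on an It\^o factor $\Theta$,
which may be absent.

\begin{Theorem}\label{ito}
Let Assumption \ref{assumpt} hold. Suppose that $X=(\Theta,L)$ is a
non-degenerate It\^o process for $\G$, where $\Theta$ takes values in
$\R^{l'}$, $l'\ge0$. Let $\eps>0$ and $\Cc=\Pc_\eps\vee\sigma(\Theta)$,
where $\Theta$ is regarded as a function of $(s,\omega)$. Then the problem
is solvable on $\Hc(\Cc)$. That is, for every filtration $\F$, every compact
$U$, every $\Delta>0$ and $m\ge1$, every $h\in\Hc(\Cc)$ and every locally
Lipschitz $\Phi$, the strategy $\delta^*$ of Theorem \ref{exist} is well
defined and optimal.
\end{Theorem}

\begin{proof}
Let $d=l'+l$. By Lemmas \ref{feller} and \ref{grid} and Theorem \ref{main},
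it suffices to prove that $c^\Gamma_u(A_k)\to0$ for all compact $\Gamma$,
all $u\ge0$ and all $A_k\downarrow\emptyset$. Cut $\R_+$ into intervals of
length $\eps$. In view of \eqref{cap} and of the discount factor, it is
enough to show that
\begin{equation}\label{goal}
\E\Big[\int_t^{t+\eps}\1_{A_k}(s,L_s+\xi_k)\,ds\Big]\to0
\end{equation}
for all $t\ge0$, all $\varrho>0$ and all $\Fc$-measurable $\xi_k$ with
$|\xi_k|\le\varrho$. This statement does not involve $\F$. We may assume
$d\ge2$: otherwise we enlarge the space and $\G$ by an independent Brownian
motion, and take this motion as $\Theta$.

The $\sigma$-algebra $\Cc\otimes\Bc(\R^l)$ is the inverse image of
$\Pc_\eps\otimes\Bc(\R^d)$ under the map
$(s,\omega,y)\mapsto(s,\omega,(\Theta_s(\omega),y))$. So $A_k$ is the
inverse image of a set $\tilde A_k\in\Pc_\eps\otimes\Bc(\R^d)$. Replacing
$\tilde A_k$ by $\bigcap_{j\le k}\tilde A_j\setminus\bigcap_j\tilde A_j$, we
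may assume that the $\tilde A_k$ decrease to $\emptyset$. The integrand in
\eqref{goal} equals $\1_{\tilde A_k}(s,X_s+(0,\xi_k))$. After a shift of
time, which replaces $\G$ by $(\Gc_{t+s})_{s\ge0}$, we may also assume that
$t=0$.

Fix $N\ge1$ and put
\[
\sigma_N=\inf\Big\{s:\int_0^s(|b_z|+\tr a_z)\,dz\ge N\Big\},\qquad
w_s=\1_{[s\le\sigma_N,\ a_s\ge N^{-1}\mathrm{Id}]} .
\]
The sets $A'_k=\tilde A_k\cap\{(s,\omega,y):s\le\eps,\ |y|\le N+\varrho\}$
belong to $\Bc([0,\eps])\otimes\Gc_0\otimes\Bc(\R^d)$, and their
$ds\otimes d\P\otimes dy$-measure tends to $0$. By the construction of the
product measure, $A'_k$ is covered by countably many sets
$B_{k,i}\times E_{k,i}$, with $B_{k,i}\in\Bc([0,\eps])\otimes\Gc_0$ and
$E_{k,i}\in\Bc(\R^d)$, in such a way that the sum over $i$ of their measures
tends to $0$ as $k\to\infty$. By outer regularity of Lebesgue measure, the
$E_{k,i}$ can be taken open. Let $f_k$ be the indicator of
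$\bigcup_iB_{k,i}\times E_{k,i}$. It is lower semicontinuous in the space
variable, and $\E[\|f_k\|_{d+1}^{d+1}]\to0$.

Let $\eta\in(0,1]$. Apply Proposition \ref{maximal}, with $T=\eps$ and
$\lambda=1/N$, to the process $X$ stopped at $\sigma_N$ and to the function
$f_k\1_{[\|f_k\|_{d+1}\le\eta]}$. The expectation in \eqref{goal} is then at
most
\[
\E\Big[\int_0^\eps\1_{[w_s=0\text{ or }|X_s|>N]}\,ds\Big]
+C(d,N,\varrho)\sqrt\eta+\eps\,\P(\|f_k\|_{d+1}>\eta).
\]
Let $k\to\infty$ and then $\eta\to0$. Only the first term remains. It tends
to $0$ as $N\to\infty$, because $\sigma_N\uparrow\infty$ and $X$ is
non-degenerate. This proves \eqref{goal}.
\end{proof}

When $\F=\G$ is Brownian, the next corollary is a statement in the setting
of \cite{DHHZ}, with a compact set in place of the finite set of impulses.

\begin{Corollary}\label{progressive}
Let Assumption \ref{assumpt} hold, let $L$ be a non-degenerate It\^o process
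for $\G$, and let $h\in\Hc(\Pc_0)$. The strategy $\delta^*$ is well defined
and optimal in each of the following cases.
\begin{enumerate}[i)]
\item The reward is deterministic or, more generally, belongs to
$\Hc(\Pc_\eps)$ for some $\eps>0$.
\item For a.e. $(s,\omega)$, $h(s-\eps,\omega,\cdot)\to h(s,\omega,\cdot)$
locally uniformly as $\eps\downarrow0$.
\end{enumerate}
On the other hand, if $U$ is infinite, there is $h\in\Hc(\Pc_0)$ for which
the risk-neutral problem has no optimal strategy.
\end{Corollary}

\begin{proof}
Case i) is Theorem \ref{ito} with $l'=0$. In case ii), the reward
$h_k(s,x)=h((s-1/k)^+,x)$ belongs to $\Hc(\Pc_{1/k})$, so it is approximable
by Theorem \ref{ito}. By Lemma \ref{easy}, $\|h-h_k\|_*\to0$. Hence $h$ is
approximable and Theorem \ref{exist} applies. The last assertion follows
from Corollary \ref{finite}, as $L$ is $\Pc_0$-measurable.
\end{proof}

\begin{Remark}
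Conditional densities are not necessary for solvability. Let $\F$ be
generated by an $l$-dimensional Brownian motion $B$, and let $L_t=B_{t/2}$.
Then $L_s$ is $\Fc_u$-measurable for $s\le2u$, so the hypothesis of
Proposition \ref{density} i) fails for every $\Delta$. Yet $L$ is a
non-degenerate It\^o process for $\Gc_t=\Fc_{t/2}$. By Theorem \ref{ito},
the problem is solvable on the deterministic rewards for every compact $U$
and every $\Delta>0$.
\end{Remark}

\begin{Remark}
An optimal strategy still exists in Theorem \ref{ito}, and in cases i) and
ii) of Corollary \ref{progressive}, when $U$ is closed and unbounded,
provided that $\Phi$ is non-decreasing and that $\psi$ is continuous,
non-negative and tends to infinity at infinity. Indeed, given a strategy,
cancel the first order with $\psi(\xi_n)>\gamma/r$ and all later orders. The
running reward decreases by at most $e^{-r(\tau_n+\Delta)}\gamma/r$, and the
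cost decreases by at least this amount. So $U$ can be replaced by the
compact set $\{\psi\le\max(\gamma/r,\min_U\psi)\}$. This covers $U=\R^l$
with a non-negative fixed cost plus a positive proportional cost.
\end{Remark}

\section{Appendix}

\noindent\underline{\bf Part (I)}: \textbf{Optimal stopping.}
\medskip

\noindent Let $(O_t)_{t\in[0,\infty]}$ be bounded, adapted and c\`adl\`ag.
Its Snell envelope is the c\`adl\`ag supermartingale $Y$ which satisfies
\[
Y_\nu=\esssup_{\tau\in\Tc_\nu}\E[O_\tau|\Fc_\nu],\qquad\nu\in\Tc_0 .
\]
Suppose that $\limsup_k\E[O_{\sigma_k}]\le\E[O_\tau]$ for all stopping times
$\sigma_k\uparrow\tau$. Then the essential supremum is attained at
$\inf\{t\ge\nu:Y_t=O_t\}$. The filtration need not be
quasi-left-continuous. See \cite{EK} and \cite{KQ}; a deterministic change
of time turns $[0,\infty]$ into a bounded interval.

\bigskip
\noindent\underline{\bf Part (II)}: \textbf{Moment inequalities.}
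\medskip

\noindent Let $q\ge1$ be an integer, and let $\E^i$, $0\le i\le n$, be the
conditional expectations of a discrete filtration.
\begin{enumerate}[i)]
\item (Energy inequality, cf. \cite{DM}, Chapter VI.) Let $v_i\ge0$ be
adapted, with $\E^i[\sum_{j\ge i}v_j]\le H$ for all $i$ and some constant
$H$. Then $\E[(\sum_iv_i)^q]\le q!\,H^q$. To see this, bound
$(\sum_iv_i)^q$ by $q!\sum_{i_1\le\dots\le i_q}v_{i_1}\cdots v_{i_q}$ and
condition successively.
\item (Burkholder \cite{Bur}, Theorem 21.1.) For martingale differences
$\chi_1,\dots,\chi_n$,
\[
\E\Big|\sum_{i=1}^n\chi_i\Big|^{2q}\le C(q)\,
\E\Big[\Big(\sum_{i=0}^{n-1}\E^i[\chi_{i+1}^2]\Big)^q
+\max_i|\chi_i|^{2q}\Big].
\]
\item (Kolmogorov's criterion, \cite{RY}, Theorem I.2.1 and its proof.) Let
$q>d$, and let $(S^x)_{x\in\R^d}$ be random variables with
$\E|S^x-S^y|^{2q}\le H^{2q}|x-y|^q$ for all $x,y$. Then
\[
\E\Big[\max_{x\in\Lambda}|S^x-S^0|\Big]\le C(d,q,\varrho)\,H
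\]
for every finite subset $\Lambda$ of $\{|x|\le\varrho\}$.
\end{enumerate}

\end{document}
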